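\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Accelerated Anytime Minibatch Is Optimal\\ Even with Bounded Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
While messages travel across a network, workers can idle, compute stale
gradients, or take local steps. Existing lower bounds say that the last two
options gain little. These bounds, however, rely on gradients that are very
large with small probability, and they weaken polynomially when the noise has
light tails. In this paper, we determine the minimax wall clock time of smooth
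convex and of smooth strongly convex stochastic optimization when the gradient
noise is bounded with probability one. The result holds up to universal
constants, for all fixed worker speeds and symmetric link latencies, and
against all randomized algorithms. Bounded noise turns out to be no easier than
bounded variance, and an accelerated form of Anytime Minibatch is optimal. In
the strongly convex case, the optimal time is the value of a shortest path
problem that tells the master where to move as the minibatch grows. As a
consequence, we prove the conjecture of Woodworth, Bullins, Shamir and Srebro
that the logarithmic factor in their lower bound for intermittent communication
can be removed. We also exhibit a polynomial gap between using each sample once
and reusing samples, which answers a question of Woodworth, Wang, Smith, McMahan
and Srebro.
\end{abstract}

\section{Introduction}

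In many distributed learning systems, a worker can compute a large number of
gradients in the time that one message needs to cross the network. A basic
design question is what workers should do with that time.

In \emph{Anytime Minibatch} (AMB) \cite{amb}, workers compute gradients at a
common point for a fixed time, submit them, and wait. Al-Lawati and Draper
\cite{ambdg} remove the waiting. In their scheme, \emph{Anytime Minibatch with
Delayed Gradients} (AMB-DG), workers continue at an outdated point, and in
experiments with long delays this is about three times faster. Workers could go
further and update their own copies of the parameters. We ask how much the best
of all such strategies can gain.

For noise of bounded variance there is a nearly complete answer. Suppose that
$n$ workers run for $R$ rounds of communication and that each computes $K$
gradients per round. Let the objective be $L$-smooth with a minimizer of norm at
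most $B$, and let the gradient variance be at most $\sigma^2$. Woodworth et al.
\cite{wbss} prove that every algorithm has error at least of order
\begin{equation}\label{eq:old}
\min\Big\{\frac{LB^2}{R^2\log^2 n},\ \frac{\sigma B}{\sqrt{KR}}\Big\}.
\end{equation}
The two terms correspond to minibatching and to using a single worker. They
conjecture that the factor $\log^2 n$ is unnecessary.

The proof of (\ref{eq:old}) depends on outliers. Most gradients say nothing about
the next direction of descent. About one in $K$ reveals it, and that gradient has
norm of order $\sigma\sqrt K$. If the instance is rescaled so that the noise never
exceeds $\sigma$, the second term of (\ref{eq:old}) shrinks by a factor of
$\sqrt K$. The bound therefore leaves room for large gains under bounded or
sub-Gaussian noise, where a signal cannot be concealed in such rare events.

In this paper, we show that no such gain exists. We construct convex losses for
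which every gradient carries a little information about the next direction, but
a worker cannot get past that direction until a full minibatch has reached it.
The probability of getting past early is exponentially small in the dimension,
so the number of workers does not enter the bound. This yields the minimax wall
clock time up to universal constants on every network, for convex and for
strongly convex objectives. The answer is the same for every noise assumption
between an almost sure bound and a variance bound. Our contribution is the lower
bound. The matching algorithm is assembled from known parts.

Sec.~\ref{sec:rel} discusses earlier work. Sec.~\ref{sec:scheme} gives the model
and the algorithm. Sec.~\ref{sec:res} states the lower bound and its consequences
for the hub-and-spoke network, and Sec.~\ref{sec:net} treats general networks.
Sec.~\ref{sec:conc} concludes. The proofs are in the appendices.

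\section{Related Work}\label{sec:rel}

One line of work develops algorithms. Minibatching \cite{dekel} and delayed
gradients \cite{ad,ambdg} attain the statistically optimal rate for smooth losses
when the delay is short enough. Accelerated stochastic approximation and its
restarted version are due to Lan and Ghadimi \cite{lan,gl1,gl2}. Kluger et al.
\cite{kak} give near-optimal methods based on gossip. Local steps are known to
help when the objective is quadratic or has a Lipschitz Hessian
\cite{localsgd,fedac}. Tyurin and Richt\'arik \cite{tr23,tr24} study wall clock
time for unequal speeds and latencies. The gathering time in
Sec.~\ref{sec:scheme}, and the choice of the best placed worker as master, are
versions of their equilibrium time and pivot worker.

A second line proves lower bounds. The bound of \cite{graph} holds for Lipschitz
losses, and hence for bounded noise. It depends on $K$ and $R$ only through $KR$,
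so it does not measure the cost of communication. The bound (\ref{eq:old}) does
measure it; see also \cite{thesis}. It uses the rare-progress oracle of Arjevani
et al. \cite{acd}, as do the time lower bounds of \cite{tr23,tr24}. The strongly
convex bound in \cite{wbss} comes from a reduction, and its authors do not expect
it to be tight. Recently, Novoselov et al. \cite{novo} obtained rates up to
logarithmic factors when all losses share a minimizer, again using rare
informative samples. We know of no earlier tight bound on the cost of
communication under bounded noise.

Our construction borrows the maximum of shifted hidden terms from Nemirovski
\cite{nem}, its local smoothing from \cite{gn,graph}, and random rotations from
\cite{ws,graph}. Penalizing the norm of a query to restrict what it can see is
reminiscent of the wall function of Bubeck et al. \cite{wall}. The new ingredient
is to give each hidden term its own norm penalty and its own noise, both confined
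to one hidden subspace.

\section{Accelerated AMB Scheme}\label{sec:scheme}

\subsection{System Model}

There are $n$ workers, and the goal is to minimize
\[
F(w)=\E_{x\sim P}\,[f(w,x)]\qquad\text{over } w\in\W .
\]
In one \emph{call}, a worker chooses $w\in\W$ and receives $f(w,x)$ and
$\nabla f(w,x)$ for a fresh sample $x\sim P$. The sample is seen only through this
reply. A call takes $h_i>0$ seconds on worker $i$, and this worker starts calls at
times $0,h_i,2h_i,\dots$. Information needs $\ell_{ij}=\ell_{ji}\ge0$ seconds to
travel between workers $i$ and $j$ along the fastest route. Thus $\ell_{ii}=0$ and
$\ell$ satisfies the triangle inequality. Messages may be of any size, and they
may overlap with each other and with computation.

A call started by worker $j$ at time $t'$ \emph{precedes} a call started by worker
$i$ at time $t$ if $t'+h_j+\ell_{ij}\le t$. An algorithm chooses each query point
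as an arbitrary measurable function of shared randomness and of the replies to
the preceding calls. At time $T$, a designated worker produces the output $\hat w$
under the same rule. We count the output as one more call. This model contains
AMB, AMB-DG, local SGD and gossip methods. Arbitrary starting times can be
simulated by workers that are twice as fast, so allowing them would change only
the constants below.

More generally, a \emph{schedule} is any finite set of calls, including the
output, with a strict partial order ``precedes.'' Our main lower bound is stated
for schedules.

\subsection{Algorithmic Description}

In $t$ seconds, worker $i$ can gather
\[
m_i(t)=\sum_{j=1}^n\Big\lfloor\frac{(t-\ell_{ij})^+}{h_j}\Big\rfloor
\]
new gradients. For real $b\ge0$, its \emph{gathering time} is
$\TT_i(b)=\min\{t: m_i(t)\ge\max\{b,1\}\}$. This is nondecreasing in $b$. Since
$m_i(kt)\ge k\,m_i(t)$,
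\begin{equation}\label{eq:sub}
\TT_i(kb)\le k\,\TT_i(b)\qquad\text{for all integers }k\ge1 .
\end{equation}

\subsubsection*{Gradient computation}
Fix a master $i$ and a target minibatch $b$, and put $t=\TT_i(b)$. The master
broadcasts a point. Each worker $j$ with $\ell_{ij}+h_j\le t$ waits for its next
starting time, computes gradients at that point for $t-\ell_{ij}$ seconds, and
returns their sum. The epoch lasts at most $2\TT_i(b)$ seconds and yields at
least $b$ gradients.

\subsubsection*{Parameter update}
The master uses the average gradient for one step of accelerated stochastic
approximation. We use the following guarantee \cite{lan,gl1}. Let $F$ be convex
and $L$-smooth with minimizer $w^*$, let the gradient estimates be unbiased with
variance at most $\sigma^2/b$, and let the starting point satisfy
$\E\nrm{w_0-w^*}^2\le D^2$. Then $N$ steps produce $\hat w$ with
\begin{equation}\label{eq:acsa}
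\E F(\hat w)-F(w^*)\le C\Big(\frac{LD^2}{N^2}+\frac{\sigma D}{\sqrt{bN}}\Big).
\end{equation}
Here and below, $C$ and $c$ are positive universal constants, and $\asymp$ denotes
equality up to such constants.

\subsubsection*{Restarts}
For strongly convex objectives the scheme runs in stages, as in \cite{gl2}. Each
stage halves the error and doubles the minibatch. Between stages, the iterate may
be passed to a new master.

\section{Convergence Results}\label{sec:res}

\subsection{Preliminaries}

The set $\W$ is either $\R^d$ or the ball of radius $B$ about the origin. Unless
stated otherwise, the results hold for both choices. We assume that each
$f(\cdot,x)$ is convex and differentiable, that $\nabla F$ is $L$-Lipschitz, and
that $F$ has a minimizer $w^*$ over $\W$ with $\nrm{w^*}\le B$. In the strongly
convex case, $F$ is also $\mu$-strongly convex and $\kappa=L/\mu$. We compare two
noise assumptions:
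\begin{align}
\nrm{\nabla f(w,x)-\nabla F(w)}&\le\sigma&&\text{for all $w$ and all $x$},\label{eq:bd}\\
\E\nrm{\nabla f(w,x)-\nabla F(w)}^2&\le\sigma^2&&\text{for all $w$}.\label{eq:var}
\end{align}
The \emph{minimax time} $T^*$ is the infimum of the times $T$ at which, in every
dimension, some algorithm guarantees $\E F(\hat w)-F(w^*)\le\epsilon$ on all
instances. We prove lower bounds under (\ref{eq:bd}) and upper bounds under
(\ref{eq:var}). The results thus also cover sub-Gaussian noise and bounds on any
higher moment. We write
\[
A=\frac{LB^2}{\epsilon},\qquad S=\frac{\sigma^2B^2}{\epsilon^2},\qquad
q=\Big\lceil\log_2\frac{\mu B^2}{\epsilon}\Big\rceil,\qquad
b^*=\frac{\sigma^2}{\epsilon\sqrt{L\mu}} .
\]
In statements about $T^*$, we assume that $A$ exceeds a universal constant in the
convex case, and that $\kappa$ and $q$ do so in the strongly convex case.

Fix integers $N\ge2$, $Q\ge1$ and $b_0,\dots,b_{Q-1}\ge1$, and let
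$\bar b=\max_k b_k$. A \emph{label} is a pair $a=(k,j)$ with $0\le k<Q$ and
$1\le j\le N$. Labels are ordered lexicographically. Put $b_a=b_k$ if $j<N$, and
$b_a=1$ if $j=N$. An assignment of labels to the calls of a schedule is
\emph{admissible} if every call with label $a$ is preceded by no call with a
larger label and by fewer than $b_a$ calls with label $a$.

\subsection{Lower Bound and Minimax Time}

\begin{thm}\label{thm:main}
Let $\alpha,B>0$, and suppose that a schedule has an admissible labeling. There
is a dimension $d$ such that, for every algorithm, some instance with convex
differentiable losses on $\R^d$ has the following properties.
\begin{enumerate}
\item $F$ is $(2\alpha/B^2)$-strongly convex and $L_1$-smooth, where
$L_1=1536N^2\alpha/B^2$. Its minimizer has norm at most $B$.
\item For all $w$ and $x$,
\[
\nrm{\nabla f(w,x)-\nabla F(w)}\le\frac{72\alpha\sqrt N}{B}\sum_{k:\,b_k>1}4^{-k}\sqrt{b_k}.
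\]
\item Each loss is $25\bar bL_1$-smooth, and it is
$(50\alpha\sqrt{N\bar b}/B)$-Lipschitz on the ball of radius $B$.
\item $\E F(\hat w)-F(w^*)>16^{-Q}\alpha/32$.
\end{enumerate}
This remains true if each call also returns all derivatives of $f(\cdot,x)$ that
exist at the query point.
\end{thm}

We first apply the theorem to a hub-and-spoke network like that of \cite{ambdg}.
Here $h_i=h$ for all $i$, and $\ell_{ij}=T_c>0$ for $i\ne j$ is the time to reach
the hub and return from it.

\begin{thm}\label{thm:hub}
On the hub-and-spoke network, under either (\ref{eq:bd}) or (\ref{eq:var}), the
minimax time for convex objectives is
\begin{equation}\label{eq:hubc}
T^*\asymp h\sqrt A+\frac{hS}{n}+\min\big\{hS,\ T_c\sqrt A\big\}.
\end{equation}
For strongly convex objectives it is
\begin{equation}\label{eq:hubs}
T^*\asymp h\sqrt\kappa\,q+\frac{h\sigma^2}{n\mu\epsilon}
+T_c\sqrt\kappa\,\min\Big\{q,\ \log\Big(1+\frac{hb^*}{T_c}\Big)\Big\}.
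\end{equation}
\end{thm}

Next, consider \emph{intermittent communication}. In each of $R$ rounds, each of
$n$ workers makes $K$ sequential calls, and all replies are shared at the end of
the round. The following corollary proves the conjecture of \cite[Sec.~4]{wbss},
and does so under the stronger requirement of bounded noise.

\begin{cor}\label{cor:ic}
Let $\W=\R^d$. For all $n,K,R\ge1$, under either (\ref{eq:bd}) or (\ref{eq:var}),
the minimax error for convex objectives with intermittent communication is,
up to universal constants,
\[
\frac{LB^2}{K^2R^2}+\min\Big\{LB^2,\frac{\sigma B}{\sqrt{nKR}}\Big\}
+\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}.
\]
\end{cor}

For losses that are individually smooth and Lipschitz, \cite[Sec.~5]{graph} asks
whether querying a sample repeatedly is really more powerful than querying it
once. The next corollary shows that it is.

\begin{cor}\label{cor:gap}
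Let $\W$ be the ball, and let every loss be convex, $H$-smooth, and $G$-Lipschitz
on $\W$. With intermittent communication and fresh samples, the minimax error is
at least
\begin{equation}\label{eq:each}
c\min\Big\{\frac{HB^2}{KR^2},\ \frac{GB}{\sqrt{KR}}\Big\}
\end{equation}
for every $n$. In particular, for $G=B=1$, $R=K^2$ and $H=K^{7/2}$, it is at least
$cK^{-3/2}$. For the same parameters and large $n$, the error $CK^{-2}$ is
attainable if workers may query their samples repeatedly.
\end{cor}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, and the other results
in Appendices~\ref{app:net} and~\ref{app:cor}. The hard loss is built from a
smoothed maximum of terms of the form
\[
\nrm{y_j}-2\ip{x_j}{y_j}-j\Delta ,\qquad j=1,2,\dots,
\]
where $\Delta$ is a small offset. The vector $y_j$ is the projection of $w$ on a
hidden subspace, and the data vector $x_j$ has norm of order $\sqrt b$ and an
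unknown unit mean $v_j$. Term $j+1$ stays invisible until
$\nrm{y_j}-2\ip{x_j}{y_j}$ is negative. This requires $y_j$ to be well aligned with
$v_j$. Since the requirement concerns only the direction of $y_j$, taking small
steps does not help, and fewer than $b$ samples do not determine the direction
well enough. Finally, the gradient of a maximum is a convex combination of the
gradients of its terms. Hence the noise does not add up over the terms.

\subsection{Discussion}

In (\ref{eq:hubc}), the minimax time is attained by accelerated AMB, run either on
all workers or on one. Stale gradients and local steps can therefore improve the
worst case only by a constant factor, however light the tails of the noise are.
This is consistent with the speedup measured in \cite{ambdg}. Linear speedup in
$n\ge n_0$ workers, with $n_0$ a large constant, is possible exactly when
$h+T_c$ is at most of order $hS/(n\sqrt A)$.

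For strongly convex objectives, choosing between one worker and all workers once
and for all does not give (\ref{eq:hubs}). The scheme begins on one worker and
involves the others when the minibatch exceeds $T_c/h$. For example, take
$T_c=hq$, $b^*=q^2$ and $n$ large. The guarantees for never communicating and for
communicating in every step are both of order $h\sqrt\kappa\,q^2$, whereas
$T^*\asymp h\sqrt\kappa\,q\log q$.

The analysis in \cite{ambdg} assumes that each loss is $L$-smooth. We assume this
only of $F$, as in \cite{wbss}. By item 3 of Theorem~\ref{thm:main}, our losses are
smooth, but their constant exceeds that of $F$ by a factor of the order of the
minibatch. When the smoothness of each loss is prescribed, we obtain
(\ref{eq:each}). This matches SGD on one worker if $HB\ge G\sqrt K R^{3/2}$. We do
not claim that it is tight for smaller $H$.

\section{Extension to Arbitrary Networks}\label{sec:net}

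We now allow any speeds $h_i$ and latencies $\ell_{ij}$. This includes persistent
stragglers, hierarchical clusters, and decentralized graphs, for which
$\ell_{ij}$ is the length of a shortest path.

\begin{thm}\label{thm:net}
On every network, under either (\ref{eq:bd}) or (\ref{eq:var}), the minimax time
for convex objectives is
\begin{equation}\label{eq:netc}
T^*\asymp\sqrt A\ \min_i\ \TT_i\big(S/\sqrt A\big).
\end{equation}
For strongly convex objectives it is
\begin{equation}\label{eq:nets}
T^*\asymp\min_{i_0,\dots,i_q}\Big\{\sqrt\kappa\sum_{k=0}^{q}\TT_{i_k}\big(2^{-k}b^*\big)
+\sum_{k=1}^{q}\ell_{i_{k-1}i_k}\Big\}.
\end{equation}
The constants do not depend on the network. Both times are attained by the scheme
of Sec.~\ref{sec:scheme}.
\end{thm}

In (\ref{eq:nets}), worker $i_k$ is the master of the stage that brings the error
down to $2^k\epsilon$. A fast isolated worker may be the best master for small
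minibatches, and a worker inside a large cluster may be the best for large ones.
The second sum is the cost of moving the iterate between them.

\section{Conclusion}\label{sec:conc}

We determined the minimax wall clock time of smooth convex and strongly convex
stochastic optimization on every network of fixed speeds and symmetric latencies,
up to universal constants. The cost of communication does not come from heavy
tails. It is present for convex losses with bounded gradient noise, and
accelerated Anytime Minibatch pays no more than this cost. The main remaining
problem is to find the minimax time when samples are used once and each loss is as
smooth as the objective.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

It suffices to treat $\alpha=1$ and $B=2\sqrt N$. The general case follows by
passing to $\alpha f(2\sqrt N w/B,x)$. Let $M$ be the number of calls in the
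schedule. Query points may lie anywhere in $\R^d$.

\subsection{The Instance}

We call the pairs $(k,1),\dots,(k,N)$ \emph{phase} $k$. We add a phase $Q$ with
$b_Q=1$, which is not used to label any call. Put
\[
r_k=4^{-k},\qquad \delta=\frac1{32N}\le\frac1{64},\qquad \delta_k=\delta r_k .
\]
Three more parameters are chosen in the following order: a small $\eta>0$,
depending only on $N$ and $Q$; a large integer $p$; and a large integer $d_0$.

Write $w=(w_a)_a$, with one block $w_a\in\R^{d_0}$ for each of the $(Q+1)N$ pairs
$a$. Independently for each $a$, draw a uniformly random $d_0\times p$ matrix $U_a$
with orthonormal columns, and an independent uniform vector
$v_a\in\{\pm p^{-1/2}\}^p$. These draws specify the instance. Put
$y_a=U_a^{\top}w_a$.

A sample is $x=(x_a)_a$ with independent blocks $x_a\in\R^p$. For $a=(k,j)$, we
define $x_a$ and a convex function $c_a(w,x)$ as follows.
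\begin{itemize}
\item If $b_a=1$, then $x_a=v_a$ and $c_a=-\ip{x_a}{y_a}$.
\item If $b_a>1$, let $\beta=1/(8\sqrt{b_a})$. Then $x_a=\xi/(\beta\sqrt p)$, where
$\xi\in\{\pm1\}^p$ has independent entries and mean $\beta\sqrt p\,v_a$, and
\[
c_a=\sqrt{\delta_k^2+\nrm{y_a}^2}-2\ip{x_a}{y_a}.
\]
\end{itemize}
In the second case,
\begin{equation}\label{eq:data}
\E x_a=v_a,\qquad \nrm{x_a}=8\sqrt{b_a},\qquad
\operatorname{Cov}(x_a)\preceq\frac{64b_a}{p}I .
\end{equation}

For $z=(z_0,z_1,\dots,z_N)$, define
\[
\phi_k(z)=\max\Big\{0,\ \max_{1\le j\le N}\,(z_0+z_j-4j\delta_k)\Big\},\qquad
\psi_k(z)=\min_{z'}\Big\{\phi_k(z')+\frac{\nrm{z'-z}^2}{2\delta_k}\Big\}.
\]
We call $z_0+z_j-4j\delta_k$ the $j$th \emph{term}. The Moreau envelope $\psi_k$ is
convex and $(1/\delta_k)$-smooth, and $0\le\psi_k\le\phi_k$. The minimizer in its
definition is $z'=z-\delta_k\nabla\psi_k(z)$, and
$\nabla\psi_k(z)\in\partial\phi_k(z')$. Therefore
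\begin{equation}\label{eq:pi}
\nabla\psi_k(z)=(|\pi|,\pi_1,\dots,\pi_N),\qquad \pi_j\ge0,\qquad
|\pi|:=\sum_j\pi_j\le1 .
\end{equation}
Moreover, $\pi_j>0$ only if the $j$th term attains the maximum at $z'$, and
$|\pi|=1$ if $\phi_k(z')>0$.

Let $g_0=1$, and let $g_k=-\frac12c_{k-1,N}$ for $k\ge1$. The \emph{gate} $g_k$ is
affine in $w$ and is the same for all samples. Let
$s=s(w)=\eta\sqrt{1+\nrm w^2}$. The loss is
\begin{equation}\label{eq:loss}
f(w,x)=\frac{\nrm w^2}{4N}+\sum_{k=0}^{Q}r_k
\Big[Ns+\psi_k\big(g_k,\ c_{k,1}-s,\ c_{k,2}-2s,\ \dots,\ c_{k,N}-Ns\big)\Big].
\end{equation}
The only purpose of $s$ is to neutralize queries of very large norm. By
(\ref{eq:pi}), the bracket is a convex function of
$(g_k,c_{k,1},\dots,c_{k,N},s)$ with partial derivatives $|\pi|$, $\pi_j$, and
$N-\sum_jj\pi_j\in[0,N]$. These are all nonnegative. Hence each bracket is convex in
$w$, and $f(\cdot,x)$ is differentiable and $1/(2N)$-strongly convex.

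\subsection{Noise and Smoothness}

Assume $N\eta\le1/2$. The gradient of the $k$th bracket has norm at most
$\frac12+(1+16\sqrt{b_k})+N\eta\le18\sqrt{b_k}$. If $b_k=1$, this gradient is the
same for all samples. Thus
\[
\nrm{\nabla f(w,x)-\nabla F(w)}\le36\sum_{k:\,b_k>1}r_k\sqrt{b_k},
\]
which is item 2. Since $\sum_kr_k\le4/3$, we also have
$\nrm{\nabla f(w,x)}\le24\sqrt{\bar b}+1\le25\sqrt{\bar b}$ for
$\nrm w\le2\sqrt N$.

For smoothness, let $\Delta$ denote the increment of a function from $w$ to $w+u$.
We use that $\psi_k$ and $c_{k,j}$ are $(1/\delta_k)$-smooth, that $s$ is
$\eta$-smooth, and that $r_k/\delta_k=1/\delta$. This gives
\begin{align*}
f(w+u,x)-f(w,x)-\ip{\nabla f(w,x)}{u}
\le{}&\Big(\frac1{4N}+\frac{2N\eta}{3}+\frac1{2\delta}\Big)\nrm u^2\\
&+\frac1{2\delta}\sum_k\Big[(\Delta g_k)^2+\sum_j(\Delta c_{k,j}-j\Delta s)^2\Big].
\end{align*}
Here $\sum_k(\Delta g_k)^2\le\nrm u^2/4$ and $|\Delta s|\le\eta\nrm u$. The mean of
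$\Delta c_a$ is at most $3\nrm{u_a}$ in absolute value. By (\ref{eq:data}), its
variance is at most $256\bar b\nrm{u_a}^2/p$. So
$\E(\Delta c_a)^2\le10\nrm{u_a}^2$ when $p\ge256\bar b$. By Minkowski's inequality,
for small $\eta$,
\[
\E\sum_{k,j}(\Delta c_{k,j}-j\Delta s)^2
\le\big(\sqrt{10}+\eta\sqrt{(Q+1)N^3}\big)^2\nrm u^2\le10.25\,\nrm u^2 .
\]
Taking expectations gives
$F(w+u)-F(w)-\ip{\nabla F(w)}{u}\le\frac{12}{2\delta}\nrm u^2$. As $F$ is convex,
it is smooth with constant $12/\delta=384N=L_1$. For a single sample we use
$|\Delta c_a|\le17\sqrt{\bar b}\,\nrm{u_a}$ instead, and obtain the constant
$300\bar b/\delta=25\bar bL_1$. This proves item 3.

At $w=0$, we have $\psi_0\le1-3\delta$ and $\psi_k=0$ for $k\ge1$. So $F(0)\le1$ for
small $\eta$. Since $F(w)\ge\nrm w^2/(4N)$, the minimizer has norm at most
$2\sqrt N$. This proves item 1.

\subsection{The Last Phase Is Needed}

Let $\bar F$ be the function (\ref{eq:loss}) with $x=(v_a)_a$ and $\eta=0$, and let
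$\bar w$ be its minimizer. As above, $\nrm{\bar w}\le2\sqrt N$.

\begin{lem}\label{lem:min}
For every $a=(k,j)$, $\bar w_a=t_aU_av_a$ with $t_a\ge r_k/2$.
\end{lem}

\begin{IEEEproof}
Let $\pi_k=(\pi_{k,j})_j$ be the weights (\ref{eq:pi}) of phase $k$ at $\bar w$.
If $b_a>1$, stationarity in block $a$ reads
\[
\frac{\bar w_a}{2N}=r_k\pi_aU_a\Big(2v_a-\frac{y_a}{\sqrt{\delta_k^2+\nrm{y_a}^2}}\Big).
\]
It follows that $\bar w_a=t_aU_av_a$ with $t_a\ge0$ and $t_a/(2N)\ge r_k\pi_a$. If
$b_a=1$, then $\bar w_a=t_aU_av_a$ with $t_a/(2N)=r_k\pi_a$, except that for $j=N$
and $k<Q$ the next gate subtracts $r_{k+1}|\pi_{k+1}|/2\le r_k/8$. In all cases,
\begin{equation}\label{eq:stat}
\pi_a\le\frac{t_a}{2Nr_k}+\frac{\mathbf 1\{j=N\}}{8},\qquad
-t_a\le c_a\le\delta_k-t_a .
\end{equation}

We use induction on $k$. We have $g_k\ge r_k$, by definition if $k=0$, and because
$g_k=t_{k-1,N}/2\ge r_{k-1}/4$ otherwise. Suppose that $t_{k,i}<r_k/2$ for some
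$i$, so that $c_{k,i}>-r_k/2$. Passing from $z$ to $z'$ lowers each coordinate by
an amount in $[0,\delta_k]$, and $4N\delta_k=r_k/8$. So the $i$th term at $z'$ exceeds
$r_k(1-\frac12-\frac18-\frac1{32})>0$, and $|\pi_k|=1$.

If $\pi_{k,j}>0$, then the $j$th term at $z'$ is at least the $i$th. This gives
$c_{k,j}\ge c_{k,i}-\delta_k-r_k/8$, and hence $t_{k,j}\le\delta_k-c_{k,j}<r_k$.
Summing (\ref{eq:stat}) over these $j$ gives $|\pi_k|\le\frac12+\frac18$, which is
a contradiction.
\end{IEEEproof}

Put $\rho=\eta/(34\sqrt{\bar b})$. We say that $w$ \emph{misses} $a$ if
$\nrm{y_a}\le\rho\nrm w$.

\begin{lem}\label{lem:gap}
For small $\eta$ and large $p$, every $w$ that misses all of phase $Q$ satisfies
$F(w)-F(w^*)\ge r_Q^2/25$.
\end{lem}

\begin{IEEEproof}
If $\nrm w\ge3\sqrt N$, then $\nrm{w-\bar w}^2\ge N$. Otherwise
$\nrm{y_{Q,j}}\le3\sqrt N\rho\le r_Q/64$ for all $j$, and Lemma~\ref{lem:min} gives
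$\nrm{w-\bar w}^2\ge N(31r_Q/64)^2$. In both cases, strong convexity gives
\[
\bar F(w)-\bar F(\bar w)\ge\frac{\nrm{w-\bar w}^2}{4N}\ge\frac{r_Q^2}{18}.
\]
The loss is convex in $x$ and nondecreasing in $s$, so $F(w)\ge\bar F(w)$ by
Jensen's inequality. Each bracket in (\ref{eq:loss}) is $N$-Lipschitz in $s$ and
$1$-Lipschitz in $(c_{k,j})_j$ for the maximum norm. With (\ref{eq:data}), this gives
\[
F(\bar w)-\bar F(\bar w)\le\frac43\Big(N\eta\sqrt{1+4N}+32\sqrt{N\bar b/p}\Big)
\le\frac{r_Q^2}{100}.
\]
The claim follows from $F(w^*)\le F(\bar w)$ and
$\frac1{18}-\frac1{100}\ge\frac1{25}$.
\end{IEEEproof}

\subsection{A Partial Minibatch Does Not Suffice}

\begin{lem}\label{lem:cone}
Let $b=b_a>1$ and $v=v_a$. Given $v$, let $x^1,\dots,x^m,x$ be independent copies
of $x_a$, with $m\le b$. Let $y\in\R^p$ be any function of $x^1,\dots,x^m$ and of
randomness independent of $(v,x^1,\dots,x^m,x)$. Then
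\[
\Pr\big[\ip xy>\nrm y/2\big]\le2e^{-p/(2048b)} .
\]
\end{lem}

\begin{IEEEproof}
Let $\mathcal E$ be the event $\ip vy>\nrm y/4$. Let $\Pr_0$ be the law under which
the sign vectors $\xi^1,\dots,\xi^m$ are uniform and independent of $v$. Under
$\Pr_0$, the vector $y$ is independent of $v$. Hoeffding's inequality gives
$\Pr_0[\mathcal E]\le e^{-p/32}$. The likelihood ratio of the true law is
$\Lambda=\prod_{l=1}^m\prod_{i=1}^p(1+\beta\sqrt p\,v_i\xi^l_i)$, and
\[
\E_0\Lambda^2=(1+\beta^2)^{mp}\le e^{p/64}.
\]
By the Cauchy--Schwarz inequality, $\Pr[\mathcal E]\le e^{-p/128}$.

Given $v$ and $y$, the quantity $\ip{x-v}{y}$ is a sum of independent centered
variables. The $i$th of them ranges over an interval of length
$2|y_i|/(\beta\sqrt p)$. By Hoeffding's inequality, the sum exceeds $\nrm y/4$ with
probability at most $e^{-\beta^2p/32}=e^{-p/(2048b)}$. A union bound finishes the
proof.
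\end{IEEEproof}

\subsection{No Call Sees Beyond Its Label}

For a label $a=(k,j)$, define the \emph{truncated loss} $f_a$ by two changes to
(\ref{eq:loss}). Replace $\psi_{k'}$ by $0$ for all $k'>k$. In $\phi_k$, delete the
terms with index larger than $j$ before taking the envelope. Then $f_a(\cdot,x)$ is
determined by the $U_{a'}$ and $x_{a'}$ with $a'\le a$.

We say that $(w,x)$ is \emph{good} for $a$ if $w$ misses every $a'>a$ and, in
addition, $w$ misses $a$ when $b_a=1$, and $\ip{x_a}{y_a}\le\nrm{y_a}/2$ when
$b_a>1$.

\begin{lem}\label{lem:local}
If $(w,x)$ is good for $a$, then $f(\cdot,x)=f_a(\cdot,x)$ in a neighborhood of $w$.
\end{lem}

\begin{IEEEproof}
If $w$ misses $a'=(k',j')$, then $17\sqrt{\bar b}\,\nrm{y_{a'}}\le s/2$. Hence
$-s/2\le c_{a'}\le\delta_{k'}+s/2$. In both cases of the definition, $c_a\ge-s/2$.

Let $k'>k$. Then $w$ misses $(k'-1,N)$, because this pair is at least $a$ and has
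$b_{k'-1,N}=1$. So $g_{k'}\le s/4$, and every term of phase $k'$ is at most
\[
s/4+(\delta_{k'}+s/2)-s-4\delta_{k'}<0 .
\]
Thus $\phi_{k'}$ vanishes near $w$, and so does $\psi_{k'}$.

In phase $k$, every $j'>j$ satisfies
\[
c_{k,j'}-j'(s+4\delta_k)\le c_{k,j}-j(s+4\delta_k)-3\delta_k .
\]
So near $w$, each deleted term lies more than $2\delta_k$ below the $j$th term. Let
$z'$ be the minimizer that defines the truncated envelope. It leaves the deleted
coordinates unchanged and lowers $z_j$ by at most $\delta_k$, while the change in
$z_0$ affects all terms equally. Hence $\phi_k$ and its truncation agree at $z'$.
Since $\phi_k$ is everywhere at least its truncation, the two envelopes are equal.
\end{IEEEproof}

We now prove item 4. Consider the \emph{truncated run}, in which each call with
label $a$ is answered from $f_a$. It uses the same samples and the same shared
randomness as the true run. Fix a call with label $a$, and let $w$ be its query
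point in the truncated run.

By admissibility, all preceding calls have labels at most $a$. So $w$ is
independent of $U_{a'}$ for each $a'>a$. If $b_a=1$, no preceding call has label
$a$, and $w$ is independent of $U_a$ as well. By concentration of measure on the
sphere, whenever $w$ is independent of $U_{a'}$ and $p/d_0\le\rho^2/4$,
\[
\Pr\big[\nrm{U_{a'}^{\top}w_{a'}}>\rho\nrm w\big]\le2e^{-c\,d_0\rho^2}.
\]
If $b_a>1$, then $w$ is a function of the shared randomness, the matrices, the
sample blocks with index smaller than $a$, and fewer than $b_a$ copies of $x_a$.
All but the last of these are independent of $v_a$ and of the copies of $x_a$.
Lemma~\ref{lem:cone} therefore applies with $y=y_a$.

By a union bound, every call of the truncated run is good for its label, except
with probability at most
\[
2M\Big(e^{-p/(2048\bar b)}+(Q+1)Ne^{-c\,d_0\rho^2}\Big).
\]
This is at most $1/10$ once $p$, and then $d_0$, are large enough. They need to grow
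only logarithmically with $M$.

When all calls are good, Lemma~\ref{lem:local} and induction along the partial
order show that the true run equals the truncated run. This holds for replies
containing derivatives of any order, because the two losses agree in a
neighborhood of each query point. The label of the output lies in a phase before
$Q$, so the output misses all of phase $Q$. By Lemma~\ref{lem:gap}, the error
averaged over the instance is at least $\frac9{10}\cdot\frac{r_Q^2}{25}>16^{-Q}/32$.
Hence some fixed instance satisfies item 4. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:net}}\label{app:net}

\subsection{Upper Bounds}

In the convex case, start from $0$ and apply (\ref{eq:acsa}) with $D=B$,
$N=\lceil C'\sqrt A\rceil$ and $b=C'S/\sqrt A$, for a large universal constant $C'$.
The error is at most $\epsilon$. With the best master, the time is at most
$2N\min_i\TT_i(b)$. By (\ref{eq:sub}), this is of the order (\ref{eq:netc}).

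In the strongly convex case, run stages $k=q,q-1,\dots,0$ with masters $i_k$. Put
$D_k^2=2^{k+2}\epsilon/\mu$, so that $D_q\ge B$. Suppose that stage $k$ starts at
mean squared distance at most $D_k^2$ from $w^*$. By (\ref{eq:acsa}),
$N=\lceil C'\sqrt\kappa\rceil$ epochs with minibatch $C'2^{-k}b^*$ reduce the
expected error to $2^k\epsilon$. By strong convexity, the mean squared distance is
then at most $2^{k+1}\epsilon/\mu=D_{k-1}^2$. Adding the epoch lengths and the
transfers between masters gives (\ref{eq:nets}).

\subsection{Labeling the Calls of a Network}

\begin{lem}\label{lem:label}
The schedule of a network up to time $T$ has an admissible labeling if
\begin{equation}\label{eq:path}
2T<\min_{j_0,\dots,j_{Q-1}}\Big\{(N-1)\sum_{k=0}^{Q-1}\TT_{j_k}(b_k)
+\sum_{k=1}^{Q-1}\ell_{j_{k-1}j_k}\Big\}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Number the labels $a=1,\dots,QN$ in order. For each worker $i$, put $\theta_0(i)=0$
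and
\[
\theta_a(i)=\min_{i'}\big\{\theta_{a-1}(i')+\TT_{i'}(b_a)+\ell_{i'i}\big\}.
\]
The triangle inequality gives
\[
|\theta_a(i)-\theta_a(j)|\le\ell_{ij},\qquad
\theta_{a-1}(i)<\theta_a(i)\le\theta_{a-1}(i)+\TT_i(b_a).
\]
The number $\theta_{QN}(i)$ is the cost of a route that visits one worker for each
label. From the first $N-1$ workers that this route visits in phase $k$, keep one
with the smallest gathering time for $b_k$, and drop all other visits. This does
not increase the distance traveled. Hence $\theta_{QN}(i)$ is at least the right
side of (\ref{eq:path}).

A call started by worker $i$ at time $t\le T$ can therefore be given the label $a$
for which $\theta_{a-1}(i)\le2t<\theta_a(i)$. If a call started by worker $j$ at
time $t'$ precedes it, then
$2t'\le2t-2\ell_{ij}<\theta_a(i)-\ell_{ij}\le\theta_a(j)$. So the earlier call has
label at most $a$.

Put $u=2t-\theta_{a-1}(i)$, so that $u<\TT_i(b_a)$. The preceding calls of worker $j$
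with label $a$ run one after another within the interval
$[\theta_{a-1}(j)/2,\ t-\ell_{ij}]$. This interval has length at most
$(u-\ell_{ij})^+/2$. Summing over $j$, the number of such calls is at most
$m_i(u)<b_a$.
\end{IEEEproof}

\subsection{Lower Bounds}

In the convex case, apply Theorem~\ref{thm:main} with
\[
Q=1,\qquad\alpha=512\epsilon,\qquad
N=\Big\lfloor\sqrt{A/(1536\cdot512)}\Big\rfloor,\qquad
b_0=\max\Big\{1,\Big\lfloor\frac{S}{(72\cdot512)^2N}\Big\rfloor\Big\}.
\]
Then $L_1\le L$, the noise is at most $\sigma$, and the error exceeds $\epsilon$.
Lemma~\ref{lem:label} gives $T^*\ge\frac{N-1}{2}\min_i\TT_i(b_0)$. Since
$S/\sqrt A\le Cb_0$, inequality (\ref{eq:sub}) yields (\ref{eq:netc}).

In the strongly convex case, take $\alpha=\mu B^2/2$ and
$N=\lfloor\sqrt{\kappa/768}\rfloor$. Then $F$ is $\mu$-strongly convex and
$L$-smooth. Let $Q$ be the largest integer with $16^{-Q}\alpha/32\ge\epsilon$. Then
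$Q\ge1$ and $16^{-Q}\alpha<512\epsilon$, and so $q\le4Q+10<18Q$. For a small
universal constant $c_0$, put
\[
b_{Q-1-l}=\max\big\{1,\lfloor c_0\,64^{-l}b^*\rfloor\big\},\qquad l=0,\dots,Q-1 .
\]
The sum in item 2 of Theorem~\ref{thm:main} is at most
$4^{1-Q}\sqrt{c_0b^*}\sum_l2^{-l}\le8\cdot4^{-Q}\sqrt{c_0b^*}$. The squared noise is
therefore at most
\[
Cc_0\,\frac{\alpha}{B^2}\,(16^{-Q}\alpha)\,Nb^*
\le C'c_0\,\mu\epsilon\sqrt\kappa\,b^*=C'c_0\sigma^2\le\sigma^2 .
\]
So $2T^*$ is at least the right side of (\ref{eq:path}).

Let $j_0,\dots,j_{Q-1}$ attain the minimum there. For $0\le k\le q$, set
$l=\lfloor k/18\rfloor$ and $i_k=j_{Q-1-l}$. Then
$2^{-k}b^*\le64^{-l}b^*\le Cb_{Q-1-l}$. Each value of $l$ occurs at most $18$ times,
and the route $i_0,\dots,i_q$ is no longer than the route $j_0,\dots,j_{Q-1}$. By
(\ref{eq:sub}), the expression in (\ref{eq:nets}) is at most $CT^*$.
\hfill$\blacksquare$

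\section{Remaining Proofs}\label{app:cor}

\subsection{Proof of Theorem \ref{thm:hub}}

Here $m_i(t)=\lfloor t/h\rfloor+(n-1)\lfloor(t-T_c)^+/h\rfloor$ for every $i$. Using
one worker, or all of them, gives $\TT_i(b)\le h+\min\{hb,\ T_c+hb/n\}$. Conversely,
$\TT_i(b)$ is at least each of $h$, $hb/n$ and $\min\{hb,T_c\}$. Therefore
\[
\TT_i(b)\asymp h+\frac{hb}{n}+\min\{hb,T_c\}.
\]
Substituting this in (\ref{eq:netc}) gives (\ref{eq:hubc}). In (\ref{eq:nets}), a
fixed master is optimal by symmetry. Then (\ref{eq:hubs}) follows from
$\sqrt\kappa\,b^*=\sigma^2/(\mu\epsilon)$ and
\[
\sum_{k=0}^q\min\{2^{-k}hb^*,T_c\}\asymp
T_c\min\big\{q,\ \log(1+hb^*/T_c)\big\}.\tag*{$\blacksquare$}
\]

\subsection{Proof of Corollary \ref{cor:ic}}

We apply Theorem~\ref{thm:main} with $Q=1$ and three labelings. Each time, $\alpha$
is chosen as large as the constraints on $L$ and $\sigma$ permit.
\begin{itemize}
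\item Label each call by its position $1,\dots,KR$ on its worker, and label the
output $KR+1$. This is admissible with $N=KR+2$ and $b_0=1$. It gives the error
$cLB^2/(KR)^2$.
\item Give all calls the first label. This is admissible with $N=2$ and
$b_0=nKR+1$. It gives $c\min\{LB^2,\sigma B/\sqrt{nKR}\}$.
\item Label each call by its round, and label the output $R+1$. This is admissible
with $N=R+2$ and $b_0=K$. It gives $c\min\{LB^2/R^2,\sigma B/\sqrt{KR}\}$.
\end{itemize}
For the upper bound we follow \cite{wbss} and take the best of three methods. They
are to output $0$, to use (\ref{eq:acsa}) with $N=R$ and $b=nK$, and to use
(\ref{eq:acsa}) on one worker with $N=KR$ and $b=1$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:gap}}

Use the labeling by rounds. By item 3 of Theorem~\ref{thm:main}, the losses are
$H$-smooth and $G$-Lipschitz when $\alpha=c\min\{HB^2/(KR^2),\,GB/\sqrt{KR}\}$. This
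proves (\ref{eq:each}).

For the upper bound with reuse, we follow the smoothing method of
\cite[Sec.~4.2]{graph} and compute its proximal points by gradient calls. We may
assume that $K$ is large. Let $\lambda=K^2$ and
\[
f^\lambda(y,x)=\min_{w\in\W}\Big\{f(w,x)+\frac\lambda2\nrm{w-y}^2\Big\}.
\]
This function is convex and $\lambda$-smooth in $y$. For $y\in\W$, it lies within
$1/(2\lambda)$ of $f(y,x)$. Its gradient is $\lambda(y-w^+)$, where $w^+$ is the
minimizer, and has norm at most $1$.

The minimization has condition number $1+H/\lambda=1+K^{3/2}$. So $K$ accelerated
gradient steps on one sample find $w^+$ to within $Ce^{-cK^{1/4}}$, and hence the
gradient to within $K^{-5}$. In each round, every worker does this for one new
sample at a common point $y$, and the results are averaged. Let $n\ge K^{14}$. By
Chebyshev's inequality, with probability at least $1-K^{-2}$, all $R$ averages are
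within $\zeta=2K^{-5}$ of the gradient of $\E f^\lambda(\cdot,x)$.

For a convex $\lambda$-smooth function on the unit ball, $R$ steps of the fast
gradient method with gradient errors of norm at most $\zeta$ leave an error of at
most $C(\lambda/R^2+R\zeta)$ \cite{dgn}. Here this is at most $CK^{-2}$. Smoothing
adds at most $1/(2\lambda)$, and the failure event adds at most $2K^{-2}$ to the
expected error. \hfill$\blacksquare$

\end{document}
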